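# Graphical Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential Dynamic Programming [DDP] applies a second-order step for optimal control as a feedback law. We extend it to any smooth objective with a known computational graph. Given a tree decomposition of width $\tau$ for a graph with $N$ vertices, the exact DDP step for *any* order of evaluation takes $O(\tau^3N\log N)$ arithmetic operations. The logarithm is necessary for the exact feedback law. Near a non-degenerate minimizer, convergence is quadratic within a radius of order $1/\gamma$, with constants depending only on curvature bounds. Here $\gamma$ measures how well the order lets later inputs cancel an error at one vertex. For fixed $\tau$, an order whose $\gamma$ is at most twice the minimum is found in time linear in $N$, up to logarithmic factors. When this minimum is large compared with the conditioning of the constraints, no deterministic method that evaluates the graph once per step can guarantee a contraction radius of larger order.

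## I. Introduction

There are two classical ways of taking a second-order step in optimal control. Newton's method computes all the new controls and then simulates the system. DDP [3] chooses each control during the simulation, as a function of the state actually reached. Unstable dynamics amplify the linearization errors of the first method, while the second corrects them as they appear.

Srinivasan and Todorov [1], [2] extended the first method to arbitrary computational graphs. They compute the Newton step from a sparse Karush-Kuhn-Tucker [KKT] system, in time linear in the size of the graph and cubic in its tree-width. They left open whether the feedback form extends too, and whether it can be freed from the pivot order used to solve that system.

To see the difficulty, consider an encoder and a decoder joined by skip connections,
$$x_i\leftarrow \varphi(x_{i-1},u_i),\qquad y_i\leftarrow\psi(y_{i+1},x_i,w_i),\qquad 1\le i\le n, \tag{1}$$
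with inputs $u_i,w_i$, constants $x_0,y_{n+1}$, and a cost at each vertex (Figure 1).

```
u1     u2           un
↓      ↓            ↓
x1  →  x2  →  …  →  xn
↓      ↓            ↓
y1  ←  y2  ←  …  ←  yn
↑      ↑            ↑
w1     w2           wn
```
*Figure 1: The computational graph of (1).*

The tree-width is at most three, and eliminating one rung at a time gives the Newton step in time $O(n)$. Feedback, however, requires elimination in the reverse order of evaluation. Every $y_i$ is evaluated after every $x_j$, and eliminating the decoder generally leaves a dense quadratic in $x_1,\dots,x_n$. The usual recursion then takes time of order $n^3$. Thus the pivot order that preserves sparsity need not be one that gives a feedback law.

**Dynamic Programming:** On chains, the relation of DDP to Newton's method and its quadratic convergence are classical [4], [5]. Hauser [6] uses feedback to return to the feasible set, and Pfrommer et al. [7] use it to avoid constants exponential in the horizon. Riccati recursions extend to scenario trees [8]. Skip connections have been handled by enlarging the state [9], which for (1) gives a state of dimension $n$. Rahimi [10] solves Newton systems for layered networks in time linear in the depth, but as an open-loop step.

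**Message Passing:** Messages on a balanced tree can be repaired in logarithmic time after a local change [11], [12]. Dong, Lee and Ye [13] similarly maintain a Cholesky factor whose pivot order is fixed by the tree. We use this idea to simulate elimination in an unrelated order. To choose that order we combine Lawler's backward scheduling rule [14] with a determinant argument of the kind used to limit updates in linear bandits [15]. Our run-time lower bound uses the information-transfer argument of Pătraşcu and Demaine [16].

**Overview:** We answer both questions of [1] in the affirmative, and then determine which order to use.

We first define the DDP step for any graph and any order of evaluation. Under curvature bounds at a non-degenerate minimizer, it converges quadratically within a radius of order $1/\gamma$, where $\gamma$ is the *gain* of the order (Theorem 1). Size and depth do not otherwise enter.

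Given a tree decomposition, we compute this step exactly in $O(\tau^3N\log N)$ operations, whatever the order (Theorem 2). We also find an order whose gain is at most twice the least possible gain $\gamma^*$. This takes $\tau^4N$ operations, up to logarithms of $N$, of $\gamma^*$ and of the norm of the Jacobian (Theorem 3).

Finally, we prove two lower bounds. If $\gamma^*$ is large compared with the conditioning of the constraints, the radius $1/\gamma^*$ is optimal in order among deterministic one-pass methods (Theorem 4). And the exact feedback law can require $\Omega(N\log N)$ operations at constant tree-width (Theorem 5).

## II. Notation

Let $\mathcal G$ be a Directed Acyclic Graph on a set $V$ of $N$ vertices. Write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for parents and children, and put $F_v=\{v\}\cup\mathrm{pa}(v)$. Parentless vertices are *inputs*. The others are *computed*, and form a non-empty set $C$. Each vertex holds one real number; vector states are split into coordinates. As in [1], the problem is
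$$\min\ \ell(z)=\sum_{v\in V}l_v(z_{F_v}),\qquad z_v\leftarrow\varphi_v(z_{\mathrm{pa}(v)})\quad(v\in C), \tag{2}$$
where all functions are twice continuously differentiable.

Put $h_v(z)=z_v-\varphi_v(z_{\mathrm{pa}(v)})$. A point is *feasible* if $h(z)=0$. Let $G=G(z)\in\mathbb R^{C\times V}$ be the Jacobian of $h$, with rows $G_v$. For an input $v$ we also write $G_v\Delta=\Delta_v$, although this is not a row of $G$. Unit vectors are denoted by $e_v$. Norms are Euclidean or spectral unless marked.

A *schedule* $\sigma$ is an ordering of all the vertices, inputs included, in which parents precede children. When a schedule is fixed, we name the vertices $1,\dots,N$ in that order.

The *moral graph* makes each $F_v$ a clique. Run-time bounds assume that a tree decomposition of it is given, with width $\tau\ge1$ and $O(N)$ bags. They count exact arithmetic operations and comparisons. They exclude the evaluation of each $l_v$, $\varphi_v$ and their first two derivatives, which is done once per step.

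## III. Feedback Step

We first state the DDP recursion on a general graph, and then bound its rate of convergence. Its cost is taken up in Section IV.

### A. Backward and forward passes

Fix a schedule and a feasible point $z$, at which all derivatives are taken. Let $g=\nabla\ell(z)$.

**Backward pass:** Start from $V_N(\Delta)=g^{\mathsf T}\Delta+\frac12\Delta^{\mathsf T}\nabla^2\ell\,\Delta$, and let $t$ run from $N$ down to $1$. If $t$ is an input, set
$$V_{t-1}(\Delta_{<t})=\min_{\Delta_t}V_t(\Delta_{<t},\Delta_t), \tag{3}$$
and call the minimizer $\pi_t(\Delta_{<t})$. If $t$ is computed, set
$$\lambda_t=\partial_tV_t(0),\qquad V_{t-1}(\Delta_{<t})=V_t(\Delta_{<t},\nabla\varphi_t^{\mathsf T}\Delta)+\tfrac12\lambda_t\,\Delta^{\mathsf T}\nabla^2\varphi_t\,\Delta. \tag{4}$$
The step is *defined* if every *pivot* $\partial_t^2V_t$ in (3) is positive.

**Forward pass:** For $t=1,\dots,N$, set
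$$z_t^+=\begin{cases}z_t+\pi_t(z^+_{<t}-z_{<t}),&t\text{ an input},\\ \varphi_t(z^+_{\mathrm{pa}(t)}),&t\text{ computed}.\end{cases} \tag{5}$$
The new point is feasible. On a control problem scheduled in time order, this is the DDP step of [3]. If all inputs are scheduled first, the $\lambda_t$ are the reverse-mode adjoints, and it is the Newton step of [1].

To describe the recursion without forming the $V_t$, put
$$W_t=\nabla^2\ell+\sum_{s\in C,\ s>t}\lambda_s\nabla^2\varphi_s,\qquad Q_t(\Delta)=g^{\mathsf T}\Delta+\tfrac12\Delta^{\mathsf T}W_t\Delta,$$
$$T_t=\{\Delta:G\Delta=0,\ \Delta_{\le t}=0\},\qquad A_t=\{\Delta:G\Delta=e_t,\ \Delta_{<t}=0\}\quad(t\in C).$$
The set $A_t$ consists of the linearized responses to a unit error at $t$ that leave the past unchanged. It is a non-empty translate of $T_t$. We shall often use the fact that $\nabla^2\varphi_s$ involves only coordinates before $s$.

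**Lemma 1** (Value function). *Suppose that the backward pass has reached $V_t$.*

1. *$W_t$ is positive definite on $T_t$. The value $V_t(\Delta_{\le t})$ is the minimum of $Q_t$ over $\Delta_{>t}$, subject to $G_s\Delta=0$ for all computed $s>t$. The minimizer has $\Delta_s=\pi_s(\Delta_{<s})$ at every input $s>t$.*
2. *If $t$ is an input, its pivot is positive exactly when $W_t$ is positive definite on $T_{t-1}$.*
3. *If $t$ is computed, then $\lambda_t=g^{\mathsf T}\Phi_t$, where $\Phi_t$ minimizes $\Delta^{\mathsf T}W_t\Delta$ over $A_t$.*

*Proof.* Statement 1 is trivial for $t=N$. Assume it for $t$.

If $t$ is an input, its pivot is the minimum of $\Delta^{\mathsf T}W_t\Delta$ over $\Delta\in T_{t-1}$ with $\Delta_t=1$. This gives statement 2. Minimizing over one more variable gives statement 1 for $t-1$.

If $t$ is computed, then $T_{t-1}=T_t$. Equation (4) imposes $G_t\Delta=0$ and adds a function of $\Delta_{<t}$, which gives statement 1 for $t-1$. Let $\Delta^\circ\in T_t$ be the minimizer for $\Delta_{\le t}=0$. Since $W_t\Phi_t\perp T_t$, the minimizer for $\Delta_{\le t}=(0,\dots,0,a)$ is $\Delta^\circ+a\Phi_t$. Differentiating in $a$ gives
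$$\lambda_t=(g+W_t\Delta^\circ)^{\mathsf T}\Phi_t=g^{\mathsf T}\Phi_t. \tag{6}$$
$\square$

### B. Convergence

**Definition 1** (Gain). The gain of a schedule at $z$, and the optimal gain, are
$$\gamma(\sigma,z)=\max_{t\in C}\ \min_{\Delta\in A_t}\|\Delta\|,\qquad\gamma^*(z)=\min_\sigma\gamma(\sigma,z).$$

Gains depend only on $G(z)$, and are at least $1$. Collecting the shortest vectors of the $A_t$ as columns gives a right inverse $\Psi$ of $G$, with $\|\Psi r\|\le\gamma(\sigma,z)\|r\|_1$.

For example, take $x_i=2x_{i-1}+u_i$ and $y_i=2y_{i+1}+x_i+w_i$ in (1). With all inputs first, the gain is at least $2^{n-1}$. With each input just before its child, it is at most $\sqrt6$.

**Assumptions:** Let $z^*$ be feasible, and let $\lambda^*$ be such that $\mathcal L=\ell-\lambda^{*\mathsf T}h$ has $\nabla\mathcal L(z^*)=0$. Suppose that for some $M\ge1$, on the unit ball about $z^*$:

- **(A1)** $\|\nabla^2\varphi_v\|\le m_v$, where $\sum_{v\in\mathrm{ch}(u)}m_v\le M$ for every vertex $u$.
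- **(A2)** $\nabla^2\mathcal L$ has norm at most $M$ and is $M$-Lipschitz.
- **(A3)** $\Delta^{\mathsf T}\nabla^2\mathcal L(z^*)\Delta\ge\|\Delta\|^2/M$ for all $\Delta\in\ker G(z^*)$.

The first two hold uniformly in $N$ if degrees, multipliers, and local second and third derivatives are bounded. The third is the usual second-order sufficient condition. No bound on the first derivatives of the $\varphi_v$ is assumed.

By Cauchy-Schwarz, (A1) gives $\sum_vm_v\|a_{\mathrm{pa}(v)}\|\|b_{\mathrm{pa}(v)}\|\le M\|a\|\|b\|$. Hence, within the ball,
$$\begin{gathered}\|(G(z')-G(z))\Delta\|_1\le M\|z'-z\|\|\Delta\|,\qquad\Big\|\sum_va_v\nabla^2\varphi_v\Big\|\le M\|a\|_\infty,\\ \|h(z+\Delta)-h(z)-G(z)\Delta\|_1\le\tfrac12M\|\Delta\|^2.\end{gathered} \tag{7}$$

**Lemma 2** (Perturbation). *Assume (A1). If $z,z'$ lie in the ball and $M\gamma(\sigma,z)\|z'-z\|\le\frac12$, then $\gamma(\sigma,z')\le2\gamma(\sigma,z)$.*

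*Proof.* Take $\Psi$ at $z$, and put $E=(G(z')-G(z))\Psi$. Row $s$ of $G(z')-G(z)$ is supported on $\mathrm{pa}(s)$, so $E$ is strictly lower triangular. By (7), its columns have $\ell_1$-norm at most $\frac12$. Thus $(I+E)^{-1}$ is lower triangular, with columns of $\ell_1$-norm at most $2$. The matrix $\Psi(I+E)^{-1}$ is a right inverse of $G(z')$. Its column $t$ vanishes before $t$ and has norm at most $2\gamma(\sigma,z)$. $\square$

**Theorem 1** (Convergence). *Assume (A1)–(A3). Let $\sigma$ be any schedule, and let $\gamma=\gamma(\sigma,z^*)$. If $z$ is feasible and $\|z-z^*\|\le1/(100M^5\gamma)$, then the step is defined, and*
$$\|z^+-z^*\|\le50M^5\gamma\,\|z-z^*\|^2.$$

*Proof.* Write $\delta=z^*-z$, $\epsilon=\|\delta\|$ and $H=\nabla^2\mathcal L(z^*)$. Let $\Psi$ and $\Psi^*$ be the right inverses at $z$ and $z^*$. By Lemma 2, the columns of $\Psi$ have norm at most $2\gamma$.

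*Curvature.* Let $\Delta\in\ker G$. By (7), the vector $\Delta-\Psi^*G(z^*)\Delta\in\ker G(z^*)$ is within $\eta\|\Delta\|$ of $\Delta$, where $\eta=M\gamma\epsilon\le1/(100M^4)$. Therefore
$$\Delta^{\mathsf T}H\Delta\ge\Big(\frac{(1-\eta)^2}M-M\eta(2+\eta)\Big)\|\Delta\|^2\ge\frac{3}{4M}\|\Delta\|^2.$$
Call a symmetric matrix $W$ *close* if $\|W-H\|\le11M^4\gamma\epsilon$. This bound is below $1/(4M)$, so a close matrix satisfies
$$\|W\|\le2M,\qquad\Delta^{\mathsf T}W\Delta\ge\|\Delta\|^2/(2M)\quad(\Delta\in\ker G). \tag{8}$$

*Backward pass.* We show by backward induction that the pass continues, and that for computed $t$,
$$\|\Phi_t\|\le10M^2\gamma,\qquad|\lambda_t-\lambda_t^*|\le10M^3\gamma\epsilon. \tag{9}$$
Suppose this holds after $t$. By (7) and (A2), the matrix $\widetilde W=W_t+\sum_{s\in C,\,s\le t}\lambda_s^*\nabla^2\varphi_s$ is close. It gives the same quadratic form as $W_t$ on vectors that vanish before $t$. If $t$ is an input, its pivot is therefore positive, by (8) and Lemma 1.

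If $t$ is computed, then $\xi=\Phi_t-\Psi_t$ lies in $T_t$, and $\xi^{\mathsf T}\widetilde W\xi=-\xi^{\mathsf T}\widetilde W\Psi_t$. By (8), $\|\xi\|\le4M^2\|\Psi_t\|$, which gives the first bound in (9). Since $g=\nabla\mathcal L(z)+G^{\mathsf T}\lambda^*$, equation (6) gives $\lambda_t-\lambda_t^*=\nabla\mathcal L(z)^{\mathsf T}\Phi_t$. The second bound follows from $\|\nabla\mathcal L(z)\|\le M\epsilon$.

In particular, the final matrix $W=W_0$ is close.

*Initial plan.* Let $\Delta^{(0)}$ minimize $Q_0$ over $\ker G$. On this subspace, $g$ may be replaced by $\nabla\mathcal L(z)$. Both $z$ and $z^*$ are feasible, so $\|G\delta\|_1\le M\epsilon^2/2$. Thus $\delta'=\delta-\Psi G\delta\in\ker G$ is within $M\gamma\epsilon^2$ of $\delta$. Also,
$$\|\nabla\mathcal L(z)+W\delta'\|\le\tfrac12M\epsilon^2+11M^4\gamma\epsilon^2+2M^2\gamma\epsilon^2\le14M^4\gamma\epsilon^2.$$
For $\xi=\Delta^{(0)}-\delta'$, optimality gives $\xi^{\mathsf T}W\xi=-\xi^{\mathsf T}(\nabla\mathcal L(z)+W\delta')$. By (8),
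$$\|\Delta^{(0)}-\delta\|\le29M^5\gamma\epsilon^2. \tag{10}$$

*Forward pass.* Let $\Delta^{(t)}$ minimize $Q_0$ subject to $\Delta_{\le t}=(z^+-z)_{\le t}$ and $G_s\Delta=0$ for computed $s>t$. It is characterized by these constraints together with $g+W\Delta^{(t)}\perp T_t$. At an input, Lemma 1 and (5) give $\Delta^{(t)}=\Delta^{(t-1)}$. At a computed vertex, put $d_t=G_t(z^+-z)$. Since $W\Phi_t\perp T_t$, we have $\Delta^{(t)}=\Delta^{(t-1)}+d_t\Phi_t$.

For $s\le t$, the number $d_s$ is the linearization error of $\varphi_s$ along $\Delta^{(t-1)}$. If $\|\Delta^{(t-1)}\|\le2\epsilon$, then (7) gives $\sum_{s\in C,\,s\le t}|d_s|\le2M\epsilon^2$. By (9) and (10),
$$\|\Delta^{(t)}-\delta\|\le(29M^5+20M^3)\gamma\epsilon^2\le50M^5\gamma\epsilon^2\le\epsilon/2.$$
So the bound $2\epsilon$, which holds for $t=0$, persists. Taking $t=N$ proves the theorem. $\square$

**Graphical DDP:** Theorem 1 suggests choosing the schedule for its gain alone, without regard to sparsity.

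> **Algorithm 1: Graphical DDP**
> 1. Evaluate the graph at the initial inputs, obtaining $z$.
> 2. Find a schedule with $\gamma(\sigma,z)\le2\gamma^*(z)$.
> 3. Repeat the step (3)–(5), setting $z\leftarrow z^+$, until it is small.

The next section implements lines 2 and 3.

## IV. Message Passing

The functions $V_t$ can have $\Theta(N^2)$ coefficients, so we never store them. We keep messages on one fixed tree, and treat each event of the schedule as a local change.

**Tree decomposition:** A tree decomposition assigns a *bag* $B_x\subseteq V$ to each node $x$ of a tree. Every edge of the graph lies in a bag, and the bags containing any one vertex form a non-empty subtree. Its width is the largest bag size minus one. Every clique lies in a bag.

The construction of Bodlaender and Hagerup [17] turns the given decomposition into a rooted binary one with $O(N)$ bags, width at most $3\tau+2$ and depth $O(\log N)$, within time $O(\tau N\log N)$. For each vertex $v$, we attach a new leaf $a_v$ with bag $F_v$ below a bag containing $F_v$. Using balanced trees of copies of that bag keeps the tree binary, with $O(N)$ nodes and depth $D=O(\log N)$. A missing child is treated as a leaf with an empty bag.

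Let $\partial_x$ be the intersection of $B_x$ with the parent's bag; it is empty at the root. Let $I_x$ consist of the vertices that occur in the subtree of $x$ but not in $\partial_x$. They occur in no bag outside that subtree. If $x$ has children $x_1,x_2$, then $I_x$ is the disjoint union of $I_{x_1}$, $I_{x_2}$ and $B_x\setminus\partial_x$.

### A. Feedback in any order

Parts of a KKT system can be singular. We therefore use affine relations as messages.

**Lemma 3** (Updates). *Attach at most two variables to each vertex. Let $f=\sum_vf_v$, where $f_v$ is a quadratic polynomial in the variables of $F_v$. After $O(\tau^3N)$ preprocessing, each of the following takes time $O(\tau^3\log N)$: replacing one $f_v$; and, whenever $f$ has a unique stationary point, reading its coordinates at one vertex.*

*Proof.* Let $f^x$ be the sum of the $f_v$ with $a_v$ in the subtree of $x$. Store equations for the affine set
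$$R_x=\big\{(y_{\partial_x},\nabla_{\partial_x}f^x(y)):\nabla_{I_x}f^x(y)=0\big\},$$
which lies in a space of dimension $O(\tau)$. At a leaf, it is computed directly. At an internal node, consider the system
$$(y_{\partial_{x_i}},b_i)\in R_{x_i}\quad(i=1,2),\qquad(b_1+b_2)_{B_x\setminus\partial_x}=0 \tag{11}$$
in the unknowns $y_{B_x},b_1,b_2$, where the $b_i$ are padded with zeros. By the partition of $I_x$, the set $R_x$ is the image of the solutions of (11) under the map to $(y_{\partial_x},(b_1+b_2)_{\partial_x})$. Gaussian elimination describes it by $O(\tau)$ equations in time $O(\tau^3)$.

Replacing $f_v$ changes only the messages on the path from $a_v$ to the root.

To read the coordinates at $v$, descend this path. At each node, choose any solution of the local system that agrees with the element of $R_x$ chosen by its parent. By the definition of the messages, these choices extend into the subtrees off the path, and give a stationary point of $f$. By uniqueness, the coordinates found at $a_v$ are the required ones. $\square$

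Give each vertex a displacement $\Delta_v$ and a multiplier $p_v$. Let $q_v(\Delta)$ be the second-order Taylor polynomial of $l_v$, plus $\frac12\lambda_v\Delta^{\mathsf T}\nabla^2\varphi_v\Delta$ if $v$ is computed. Each vertex is either *held* at a value $d_v$, or *free*:
$$f_v=\begin{cases}q_v(\Delta)+p_v(d_v-G_v\Delta),&v\text{ held},\\ q_v(\Delta)+\frac12p_v^2,&v\text{ free}.\end{cases} \tag{12}$$
Computed vertices are always held.

> **Algorithm 2: Feedback step**
> 1. Set all $\lambda_v=0$, and hold every vertex at $d_v=0$.
> 2. For $t=N,\dots,1$:
>    - if $t$ is an input, free it;
>    - otherwise read $p_t$, and set $\lambda_t\leftarrow p_t$.
> 3. For $t=1,\dots,N$:
>    - if $t$ is an input, read $\Delta_t$ and set $z_t^+\leftarrow z_t+\Delta_t$;
>    - otherwise set $z_t^+\leftarrow\varphi_t(z^+_{\mathrm{pa}(t)})$;
>    - in both cases, hold $t$ at $d_t=G_t(z^+-z)$.

**Theorem 2** (Feedback step). *For every schedule on which the step (3)–(5) is defined, Algorithm 2 computes it exactly in time $O(\tau^3N\log N)$. The forward pass spends $O(\tau^3\log N)$ on each vertex. The result does not depend on the tree decomposition, or on the pivots used within it.*

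*Proof.* Consider a computed vertex $t$ in line 2, and assume that the later multipliers are correct. Then $\sum_vq_v$ equals $Q_t$ up to a constant, and the held constraints define $T_t$. They are independent, being rows of a unit triangular matrix. Since $W_t$ is positive definite on $T_t$, the stationary point of $f$ is unique. Its displacement is the vector $\Delta^\circ$ of (6), and
$$g+W_t\Delta^\circ=\sum_{v\text{ held}}p_vG_v^{\mathsf T}.$$
For held $v$, the number $G_v\Phi_t$ is $1$ if $v=t$, and $0$ otherwise. Pairing with $\Phi_t$ and using (6) gives $p_t=\lambda_t$.

Now consider an input $t$ in line 3. The earlier constraints force $\Delta_{<t}=(z^+-z)_{<t}$. The later ones say that $G_s\Delta=0$ for computed $s>t$. The objective $Q_0$ differs from $Q_{t-1}$ by a function of the fixed coordinates. By Lemma 1, the stationary point is unique and has $\Delta_t=\pi_t(z^+_{<t}-z_{<t})$.

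Each vertex causes $O(1)$ operations of Lemma 3. Finally, (3)–(5) make no reference to the decomposition. $\square$

### B. Choosing the schedule

Fix $G$, and write $L=\|G\|_F\ge1$. We build the schedule from its end. A *suffix* is a set $S\subseteq V$ that contains the children of all its members. A vertex $v\notin S$ is *ready* if its children lie in $S$. For a ready computed vertex, put
$$c(v,S)=\min\{\|\Delta\|:G\Delta=e_v,\ \Delta_u=0\text{ for }u\notin S\cup\{v\}\}.$$
The gain of a schedule is the largest $c(v,S_v)$, where $S_v$ is the set of vertices after $v$.

**Lemma 4** (Greedy choice). *Every suffix $S\ne V$ has a ready vertex $v$ that is an input or satisfies $c(v,S)\le\gamma^*$.*

*Proof.* In an optimal schedule, take the last vertex $v$ outside $S$. Then $S_v\subseteq S$, so $v$ is ready. If it is computed, $c(v,S)\le c(v,S_v)\le\gamma^*$. $\square$

This is Lawler's argument [14]. The obstacle to using it quickly is that placing one input can change $c(v,S)$ for every ready $v$. We replace these costs by penalized ones, whose messages change appreciably only a few times. For a parameter $\Gamma\ge1$, put $\Lambda=200NL^2\Gamma^2$ and
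$$\tilde c(v,S)^2=\min_\Delta\ \|\Delta\|^2+\Lambda\|G\Delta-e_v\|^2+\Lambda\|(\Delta-e_v)_{V\setminus S}\|^2. \tag{13}$$

**Lemma 5** (Penalty). *For a ready computed vertex, $\tilde c(v,S)\le c(v,S)$. If $S$ has been ordered so that $c(u,S_u)\le2\Gamma$ for all computed $u\in S$, then also $c(v,S)\le\sqrt2\,\tilde c(v,S)$.*

*Proof.* A vector admissible for $c(v,S)$ has $\Delta_v=1$, so it incurs no penalty. This gives the first claim.

For the second, let $\Delta$ attain $\tilde c=\tilde c(v,S)$. Obtain $\Delta'$ by resetting its coordinates outside $S$ to those of $e_v$. This moves it by at most $\tilde c/\sqrt\Lambda$. The residual $r=G\Delta'-e_v$ therefore has $\|r\|_1\le\sqrt N(1+L)\tilde c/\sqrt\Lambda$.

A vertex outside $S$ has no parent in $S\cup\{v\}$, so $r$ is supported on $S$. By hypothesis, each computed $u\in S$ has a vector $\Psi_u$ supported on $S$, with $G\Psi_u=e_u$ and $\|\Psi_u\|\le2\Gamma$. Then $\Delta'-\sum_ur_u\Psi_u$ is admissible for $c(v,S)$. Its norm is at most
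$$\tilde c\,\big(1+5\Gamma L\sqrt{N/\Lambda}\big)\le\sqrt2\,\tilde c.\qquad\square$$

**Lemma 6** (Lazy messages). *Let $S$ grow one vertex at a time. Non-increasing estimates $\hat c(v)\in[\tilde c(v,S),\sqrt2\,\tilde c(v,S)]$ can be maintained for all computed $v\notin S$, in total time $O(\tau^4N\log N\log\Lambda)$.*

*Proof.* Assign to the leaf $a_v$ the term $\Lambda(G_v\Delta)^2$ if $v\in C$, and the term $\Lambda\Delta_v^2$ while $v\notin S$. Assign to every node $x$ the term $\|\Delta_{B_x\setminus\partial_x}\|^2$. These last terms sum to $\|\Delta\|^2$.

Define two quadratic forms in $\Delta_{\partial_x}$. The *inside* message $J_x$ is the sum of the terms in the subtree of $x$, minimized over its other variables. The *outside* message $O_x$ is defined likewise from all remaining terms. The latter include $\|\Delta_{\partial_x}\|^2$, so
$$I\preceq O_x\preceq\big(1+\Lambda(L^2+1)\big)I. \tag{14}$$
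If $x$ has children $x_1,x_2$, then
$$\begin{aligned}J_x&=\min_{\Delta_{B_x\setminus\partial_x}}\big(J_{x_1}+J_{x_2}+\|\Delta_{B_x\setminus\partial_x}\|^2\big),\\ O_{x_1}&=\min_{\Delta_{B_x\setminus\partial_{x_1}}}\big(O_x+J_{x_2}+\|\Delta_{B_x\setminus\partial_x}\|^2\big).\end{aligned} \tag{15}$$
Each formula takes time $O(\tau^3)$, and is monotone in the semidefinite order.

We keep the inside messages exact, by repairing one path whenever $S$ grows. For the outside messages we store approximations $\hat O_x$, which are initially exact. Let $P_x$ be the result of (15), using the parent's stored approximation and the sibling's inside message. With $\theta=1/(2D)$, we maintain
$$P_x\preceq\hat O_x\preceq(1+\theta)P_x. \tag{16}$$
Whenever an ingredient of $P_x$ changes, test (16). If it fails, *reset* $\hat O_x$ to $P_x$ and test the children of $x$.

As $S$ grows, terms are only removed. Hence all $J_x$, $P_x$ and $\hat O_x$ are non-increasing, and only the right inequality in (16) can fail. Induction down the tree gives
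$$O_x\preceq\hat O_x\preceq(1+\theta)^DO_x\preceq2O_x.$$

At a reset, all generalized eigenvalues of $\hat O_x$ relative to $P_x$ are at least $1$, and one exceeds $1+\theta$. So $\det\hat O_x$ falls by a factor of more than $1+\theta$. By (14), each node is reset $O(\tau D\log\Lambda)$ times. There are $O(D)$ tests per added vertex and at most two per reset, each costing $O(\tau^3)$. This gives the time bound.

Finally, (13) differs from the sum of our terms only at $a_v$. Thus $\tilde c(v,S)^2$ is the minimum over $\Delta_{F_v}$ of
$$O_{a_v}+\|\Delta_{F_v\setminus\partial_{a_v}}\|^2+\Lambda(G_v\Delta-1)^2+\Lambda(\Delta_v-1)^2.$$
Define $\hat c(v)^2$ by using $\hat O_{a_v}$ here, and recompute it when that leaf is reset. $\square$

> **Algorithm 3: Schedule**
> 1. Set $\Gamma\leftarrow NL$.
> 2. Set $S\leftarrow\emptyset$, and initialize the messages of Lemma 6.
> 3. While $S\ne V$:
>    - choose a ready input if there is one, and otherwise a ready $v$ with least $\hat c(v)$;
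>    - in the latter case, if $\hat c(v)>\sqrt2\,\Gamma$, set $\Gamma\leftarrow\Gamma^2$ and restart from line 2;
>    - place the chosen vertex before those of $S$, and add it to $S$.

**Theorem 3** (Schedule). *Algorithm 3 returns a schedule of gain at most $2\gamma^*$, in time $O(\tau^4N\log N\,\log(NL\gamma^*))$.*

*Proof.* By Lemmas 4–6, every chosen computed vertex has $\hat c(v)\le\sqrt2\,\gamma^*$. So there is no restart once $\Gamma\ge\gamma^*$.

Within a run, induction with Lemma 5 shows that every accepted computed vertex has
$$c(v,S)\le\sqrt2\,\hat c(v)\le2\min(\Gamma,\gamma^*).$$
This bounds the gain.

Keep the ready computed vertices in a Fibonacci heap, so that lowering an estimate takes constant amortized time. Each run then costs $O(\tau^4N\log N\log\Gamma)$. These costs grow geometrically, and the last run has $\Gamma\le\max(NL,(\gamma^*)^2)$. $\square$

**Corollary 1** (Graphical DDP). *Assume (A1)–(A3), and let $\gamma^*=\gamma^*(z^*)$. Start Algorithm 1 from a feasible point within $1/(800M^5\gamma^*)$ of $z^*$. Then every step is defined, takes time $O(\tau^3N\log N)$, and satisfies*
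$$\|z^+-z^*\|\le400M^5\gamma^*\|z-z^*\|^2\le\tfrac12\|z-z^*\|.$$

*Proof.* At the starting point, Lemma 2 gives $\gamma^*(z)\le2\gamma^*$. The schedule found therefore has $\gamma(\sigma,z)\le4\gamma^*$. A second use of Lemma 2 gives $\gamma(\sigma,z^*)\le8\gamma^*$. Apply Theorems 1 and 2. $\square$

## V. Lower Bounds

In this section we show that the radius in Corollary 1 and the logarithm in Theorem 2 cannot be improved in general.

**Radius:** A *one-pass method* visits every vertex once, parents first, in an order that it may choose adaptively. At an input it commits to a value. At a computed vertex it receives the value, and may be told the whole function $\varphi_v$. In advance it knows the graph, the objective $\ell$, and every $\varphi_v$ in an arbitrarily small neighbourhood of the current point. Its computation is unrestricted. The DDP step and the undamped Newton step are of this kind, as are open-loop steps using derivatives of any order.

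**Theorem 4** (Optimal radius). *Let $G$ be the Jacobian of any choice of linear maps $\varphi_v$ on $\mathcal G$, and let its pseudo-inverse satisfy $\|G^\dagger\|\le\kappa$, where $\kappa\ge1$. Let $\gamma$ be the least gain over a non-empty set $\Sigma$ of schedules, and suppose $\gamma\ge4\kappa^2$. There is a finite family of problems on $\mathcal G$ with one added input, having a common feasible starting point, such that:*

1. *Each problem satisfies (A1)–(A3) at its global minimizer, with an absolute constant $M$. Its Jacobian there is $[\,G\ \ 0\,]$, and the start is within $3/\gamma$ of that minimizer.*
2. *Every deterministic one-pass method whose orders on $\mathcal G$ lie in $\Sigma$ fails, on some member of the family, to halve the distance to the minimizer in one step.*

*Proof.* Put $\rho=2/\gamma$, so that $\rho\kappa\le\rho\kappa^2\le\frac12$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac34]$ and to $0$ on $[\frac78,\infty)$. Add an input $s$ as a parent of every computed vertex. All problems have objective $\frac12(\|z\|^2+s^2)$, and start at $(z,s)=(0,\rho)$. Their constraints are
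$$\mathcal P_0:\ Gz=0,\qquad\qquad\mathcal P_v:\ Gz=\rho^2\chi(s/\rho)\,e_v\quad(v\in C).$$
They coincide near the start.

The minimizer of $\mathcal P_0$ is the origin. That of $\mathcal P_v$ is $(\rho^2G^\dagger e_v,0)$. Indeed, this point is best among those with $s\le3\rho/4$, and its norm is at most $\rho/2$. The initial distance is therefore at most $\frac{\sqrt5}{2}\rho<3/\gamma$.

In $\mathcal P_v$, only $\varphi_v$ is non-linear, and its second derivative is bounded by $\sup|\chi''|$. The multiplier is $\lambda^*=\rho^2(GG^{\mathsf T})^{-1}e_v$, so $|\lambda_v^*|\le\rho^2\kappa^2$. The Hessian
$$\nabla^2\mathcal L=I+\lambda_v^*\chi''(s/\rho)\,e_se_s^{\mathsf T}$$
equals $I$ at the minimizer. Its norm is at most $1+\sup|\chi''|$, and its Lipschitz constant is at most $\rho\kappa^2\sup|\chi'''|$. This proves statement 1.

Suppose that a method halves the distance on every problem. On $\mathcal P_0$, it uses some $\sigma\in\Sigma$ and returns $(z^0,s^0)$ of norm at most $\rho/2$. Choose a vertex $v$ that attains the gain of $\sigma$.

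On $\mathcal P_v$, the method behaves identically until it visits $v$. In particular it has committed to the same $s^0$, for which $\chi(s^0/\rho)=1$. Let $z^1$ be its output. Then $z^1-z^0$ vanishes before $v$, and $G(z^1-z^0)=\rho^2e_v$. Hence $\|z^1-z^0\|\ge\rho^2\gamma=2\rho$. But halving gives $\|z^1\|\le\frac12\rho+\frac{\sqrt5}4\rho$, so $\|z^1-z^0\|<1.6\rho$. This is a contradiction. $\square$

Taking $\Sigma$ to be all schedules matches Corollary 1 up to a constant, for every Jacobian with $\gamma^*\ge4\kappa^2$. The two quantities can be far apart. The chain $x_i=2x_{i-1}$, $1\le i\le n$, with the single input $x_0$, has $\kappa=1$ and $\gamma^*\ge2^{n-1}$.

**Run-time:** A *causal circuit* is a sequence of gates, each a differentiable function of at most two earlier values. Constants are free, so any preprocessing is allowed. The circuit reads the displacement of each computed vertex when the schedule reaches it, and must output $\pi_t$ before reading anything after $t$. As a feedback law, it must be correct for all readings in some open set.

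**Theorem 5** (Cost of feedback). *For every $n=2^k$, there is a problem with $4n$ vertices and tree-width at most four, together with a schedule and a feasible point, for which every causal circuit computing the exact feedback law has at least $\frac14n\log_2n$ gates.*

*Proof.* Take inputs $u_0,\dots,u_{n-1}$, the objective $\frac12\sum_jr_j^2$, and
$$y_j\leftarrow u_j^2,\qquad s_j\leftarrow s_{j-1}+y_j,\qquad r_j\leftarrow u_j-s_j,$$
with $s_{-1}=0$. The bags $\{s_{j-1},s_j,y_j,u_j,r_j\}$ form a path decomposition.

Let $\beta$ reverse the $k$ binary digits of an index. In *period* $t=0,\dots,n-1$, schedule $u_{\beta(t)}$ and then $y_{\beta(t)}$. Schedule the $s_j$ and $r_j$ last. At $z=0$, all multipliers vanish and all pivots equal $1$. By Lemma 1, the feedback law is
$$\Delta u_j=\sum_{i<j,\ y_i\text{ already read}}\Delta y_i.$$

Consider a dyadic interval of periods, with halves $K_1,K_2$ of length $m$. The indices in $\beta(K_1)$ and $\beta(K_2)$ alternate, starting with one from $\beta(K_1)$. So the Jacobian of the outputs in $K_2$ with respect to the readings in $K_1$ is, after reordering, a triangular matrix of ones. It has rank $m$.

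Vary only the readings in $K_1$. Values produced before $K_1$ stay fixed. By the chain rule, at least $m$ values read or produced in $K_1$ must be used as operands in $K_2$. Each use of an operand is counted for at most one dyadic interval. Summing over the $k$ levels gives at least $nk/2$ operands, and so at least $nk/4$ gates. $\square$

The Newton step for these problems takes time $O(n)$ [1], so the feedback law is asymptotically more expensive.

## VI. Discussion

The feedback form of the Newton step extends to every computational graph, at an extra cost of one logarithmic factor over the bound of [1]. The two roles of the pivot order can be separated. The tree decomposition determines the run-time, the schedule determines the guaranteed radius of convergence, and each can be chosen without regard to the other.

The convergence results are local, and measure distance in the Euclidean norm over all vertices. The run-times assume exact arithmetic. We have neither analysed rounding errors nor run numerical experiments. Theorem 4 does not cover randomized methods, methods that re-evaluate vertices within a step, or methods such as multiple shooting that allow infeasible iterates.

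Theorem 5 concerns the exact law on a prescribed schedule. It remains open whether, at fixed tree-width, some feedback law with responses of norm $O(\gamma^*)$ can always be applied in linear time.
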